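# A Sharp Threshold for Local Tomography of Large Networks without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few agents of a large linear stochastic network are observed, and the links among them must be recovered. The unobserved connections form an Erdős–Rényi graph with $N$ nodes and average degree $d$. Santos, Matta and Sayed proved that recovery is possible when the combination matrix is symmetric and nonnegative, all inputs have the same variance, and $(\log d)^2=o(\log N)$. We remove the assumptions of symmetry, nonnegativity and equal variances, and we replace the sparsity condition by a sharp threshold. The threshold depends on $N$, $d$ and the largest weight allowed on an unobserved link. Below it, a multi-lag Granger estimator recovers every directed observed subgraph. Above it, two networks with different observed subgraphs generate exactly the same Gaussian observations, so no estimator succeeds. If the weights are limited only by a row-sum bound $\rho<1$, the threshold is $(\log d)^2/\log N=\log(1/\rho)$. If they are of order $1/d$, recovery extends to all $d=o(N)$. We also show that the exact threshold for the original one-lag estimator on the original symmetric class is $\operatorname{arccosh}(1/\rho)$.

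**Index Terms.** Topology inference, local tomography, latent nodes, directed networks, Granger estimator, Erdős–Rényi model, phase transition.

## I. Introduction

When only part of a network is monitored, dependence between two observed agents has two possible explanations. The agents may be linked, or they may be coupled through agents that are not observed. Local tomography is the task of telling these explanations apart.

Santos, Matta and Sayed [1] showed that this can be done for a fixed set of observed agents inside a growing random network, provided that the network is very sparse and all influences are symmetric. This article determines how dense the unobserved network may be, and how heavy its links may be, when symmetry is not available.

### A. Preview of the Main Result

The outputs of the $N$ agents obey
$$y_n=Ay_{n-1}+x_n,\tag{1}$$
where $x_n$ is a white input and the absolute row sums of $A$ are at most $\rho<1$. A set $\mathcal S$ of agents is observed, and its subgraph is arbitrary. Every other pair of agents is linked independently with probability $p=d/N$.

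Let $R_t=\mathbb E[y_ny_{n-t}^\top]$. Theorem 1 of [1] concerns symmetric nonnegative matrices whose edge weights are at least of order $1/d$, with inputs of equal variance. It states that thresholding the truncated estimator $[R_1]_{\mathcal S}([R_0]_{\mathcal S})^{-1}$ recovers the observed subgraph if $d-\log N\to\infty$ and
$$(\log d)^2/\log N\to0.\tag{2}$$

We allow non-symmetric, signed matrices and unknown, unequal variances. Let $w$ bound the weights on the unobserved links, and define
$$\boxed{\;k=\Big\lfloor\frac{\log N}{\log d}\Big\rfloor,\qquad \Psi=w^k\min\Big\{1,\frac{w\,d^{k+1}}{N}\Big\}.\;}\tag{3}$$
The quantity $\Psi$ measures the strongest link that the unobserved network can imitate. Theorem 1 below shows that tomography changes from possible to impossible when $\Psi$ crosses $1/d$, the order of the weakest true link. Three cases illustrate the result.

| Unobserved weights | Recovery is possible | No estimator succeeds |
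|---|---|---|
| Unrestricted, $w=\rho$ | $\limsup\frac{(\log d)^2}{\log N}<\log\frac1\rho$ | $\liminf\frac{(\log d)^2}{\log N}>\log\frac1\rho$ |
| At most $w$, with $d=N^\alpha$ and $\frac12<\alpha<1$ | $w^2d^3/N\to0$ | $w^2d^3/N\to\infty$ |
| At most $K/d$ | $p\to0$ | $p$ constant and $K$ large |

### B. Related Work

*Symmetric networks.* Matta and Sayed [2] introduced the random-graph approach, with a positive fraction of observed nodes. It was extended in [3] to dense graphs, for regular symmetric matrices under degree concentration, and in [5] to preferential attachment graphs. See [4] for a survey.

The strongest identifiability result for symmetric networks is due to Chen, Wang and Shen [6], who observed that $R_1-R_3$ is proportional to $A$. They state this for the Laplacian rule, but their calculation covers every stable symmetric matrix with equal input variances, on any graph. Reference [7] studies this estimator under spatially correlated inputs, still with symmetry and equal variances. The identity fails in general without these two assumptions. Our converse shows that no other identity can replace it for all non-symmetric matrices.

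*Non-symmetric networks.* Regression on several lags is a known remedy for latent nodes. Nozari, Zhao and Cortés [8] analyze it when the latent nodes receive no input. Salehkaleybar et al. [9] assume an acyclic latent network and a condition on the latent noise power. Other results require few latent variables, together with genericity [10] or a sparse plus low-rank structure [11]. In our setting almost all nodes are latent, the latent graph has cycles, and its inputs are as strong as the observed ones. We know of no earlier matching achievability and impossibility results in this setting.

*Borrowed ideas.* Deleting the observed links and bounding the error through distances in the remaining graph is the strategy of [1]. That uncorrelated disturbances permit reconstruction by causal filtering or spectral factorization is known from [12], [13]. Lemma 3 is a quantitative perturbation of this principle, with a truncation step in the spirit of Baxter [14]. Lemma 2 uses the standard second-moment and deletion methods [15]. Appendix E uses the polynomial approximation argument of Demko, Moss and Smith [16].

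### C. Motivating Example: One Lag Is Not Enough

Let $i,j$ be observed and $\ell$ unobserved. Take unit variances and $a_{\ell\ell}=a_{i\ell}=a_{ji}=\rho$, with all other weights zero. The autocovariances of $y_i$ are $r_0=1/(1-\rho^2)$, $r_1=\rho^3r_0$ and $r_2=\rho^4r_0$. The $(i,j)$ entry of the truncated estimator is
$$\frac{\rho\,(r_0r_2-r_1^2)}{\det[R_0]_{\mathcal S}}>0,$$
although $a_{ij}=0$. This error does not decrease with $N$. It arises because $j$ stores an old sample of $i$, which helps to predict $\ell$. We will therefore supply the old samples to the regression directly.

## II. Notation and Definitions

### A. Symbols

The set $\mathcal S$ has cardinality $S$ and complement $\mathcal S'$. Submatrices are written $Z_{\mathcal S\mathcal T}$, with $Z_{\mathcal S}=Z_{\mathcal S\mathcal S}$. The largest absolute row sum is $\|Z\|_\infty$.

Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. The parameters $d,p,w,S$ may depend on $N$, whereas $\rho\in(0,1)$, $\sigma\in(0,1]$ and $\tau>0$ are fixed. Positive constants $c,C$ do not depend on $N$ and may change between occurrences. The variable $z$ represents a unit delay. Spectral densities are evaluated on $|z|=1$ and normalized so that unit white noise has density one.

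### B. Graph Notation

The *latent graph* $G^\circ$ is an undirected graph on $\{1,\dots,N\}$ with no edge inside $\mathcal S$. Its distance function is $\delta$, and
$$\delta_*=\min\{\delta(i,j):i,j\in\mathcal S,\ i\ne j\}.$$
For $r\ge1$, let $\Delta_r$ be the maximum, over pairs with $\delta(\ell,m)=r$, of the number of neighbors of $\ell$ at distance $r-1$ from $m$. Set $\Delta_r=1$ if there is no such pair. Note that $\Delta_1=1$ and $\delta_*\geq 2$.

A *latent path* is a simple path in $G^\circ$ whose interior nodes belong to $\mathcal S'$. Latent paths are *disjoint* if they share no interior node.

## III. Problem Formulation

Each pair of distinct nodes not contained in $\mathcal S$ is an edge of $G^\circ$ independently with probability $p=d/N$. The observed subgraph $G_{\mathcal S}$ is any directed graph on $\mathcal S$, with adjacency entries $g_{ij}$. When $G_{\mathcal S}$ is undirected, the union of the two graphs is the partial Erdős–Rényi graph of [1]. Throughout,
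$$\log N\le d\le N,\qquad 2\le S=d^{o(1)},\qquad 1/d\le w\le\rho.\tag{4}$$

Given the network, the inputs $x_\ell(n)$ are independent and centered, with unknown variances $\sigma_\ell^2\in[\sigma^2,1]$. We observe $v_n=[y_n]_{\mathcal S}$, where $y_n=\sum_{t\ge0}A^tx_{n-t}$ is the steady-state solution of (1).

### A. Combination Assignment

A real matrix $A$ is *admissible* for $(G^\circ,G_{\mathcal S})$ if it has the following properties.

**Property 1 (Stability).** $\|A\|_\infty\le\rho$.

**Property 2 (Observed links).** For distinct $i,j\in\mathcal S$, we have $d|a_{ij}|>\tau$ if $g_{ij}=1$, and $a_{ij}=0$ otherwise.

**Property 3 (Latent links).** For distinct $\ell,m$ not both in $\mathcal S$, we have $|a_{\ell m}|\le w$ if $\{\ell,m\}$ is an edge of $G^\circ$, and $a_{\ell m}=0$ otherwise.

The weights may be chosen after the graph is drawn, and a latent edge may be used in one direction only. When $w=\rho$, the bound in Property 3 already follows from Property 1. In that case every policy covered by [1] is admissible w.h.p.

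### B. The Estimator

Let $\Theta_1,\dots,\Theta_q$ minimize $\mathbb E\|v_n-\sum_{t=1}^q\Theta_tv_{n-t}\|^2$, and retain the first coefficient:
$$\widehat A^{(q)}=[\hat a^{(q)}_{ij}]=\Theta_1.\tag{5}$$
For $q=1$ this is the truncated estimator of [1].

## IV. Main Result

**Theorem 1 (Threshold for local tomography).** *Assume (4), and suppose that either $w=\rho$ for all $N$, or $w\to0$. Let $q=\lceil(\log d)^2\rceil$.*

*i) Suppose $d\Psi\le d^{-\eta}$ for some fixed $\eta>0$ and all large $N$. Then*
$$\boxed{\;\sup\ \max_{i\ne j}\ d\,\big|\hat a_{ij}^{(q)}-a_{ij}\big|\to0\quad\text{in probability},\;}\tag{6}$$
*where the supremum runs over all $G_{\mathcal S}$, all admissible $A$ and all input variances in $[\sigma^2,1]$. In particular, w.h.p. the rule $\hat g_{ij}=\mathbb 1\{d|\hat a_{ij}^{(q)}|>\tau/2\}$ recovers $G_{\mathcal S}$ exactly for all these systems.*

*ii) Suppose $d\Psi\ge d^{\eta}$ for some fixed $\eta>0$ and all large $N$. Fix distinct $i,j\in\mathcal S$. Then w.h.p. there are two nonnegative matrices on the same latent graph:*

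- *$A^{(0)}$, admissible for the empty observed subgraph;*
- *$A^{(1)}$, admissible for the single undirected edge $\{i,j\}$;*

*such that, under standard Gaussian inputs, the two observed processes have the same law. Every estimator therefore errs with probability at least $1/2$ on one of them, even if it knows $G^\circ$ and the entire observed trajectory.*

*iii) Suppose that $S$ is fixed, $p\to0$, and $\log d/\log N\to\alpha\in(0,1]\setminus\{\frac12,\frac13,\dots\}$. Then the conclusion of i) holds whenever $d\Psi\to0$, and that of ii) holds whenever $d\Psi\to\infty$.*

*Proof:* See Appendix B. ∎

**Remark 1 (Scope of the converse).** Part ii) is a worst-case statement over admissible matrices. The matrices constructed are non-symmetric and leave many latent edges unused. The zero weights are not essential. Mix both matrices with a sufficiently small multiple of a matrix that satisfies Properties 1 and 3 and is positive exactly on the diagonal and on the latent edges, with zeros elsewhere. By continuity, the laws of any prescribed finite number of samples remain arbitrarily close in total variation.

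We do not claim impossibility if every latent edge must carry a weight of order at least $1/d$. For a fixed $w<\rho$, part ii) remains valid and the case $w=\rho$ supplies achievability. This determines the critical value of $(\log d)^2/\log N$ only up to a constant factor.

### A. Outline of the Main Proof

We first delete the links inside $\mathcal S$. The outputs at $\mathcal S$ before and after this deletion are related by a causal filter with a causal inverse. As a result, the error of (5) is controlled by the cross-covariances in the network without observed links, whatever $G_{\mathcal S}$ may be.

These cross-covariances are sums over pairs of walks that start at two observed nodes and meet. Roughly speaking, the walks start at distance $k+1$. About $d^{k+1}/N$ edges can reduce this distance to $k$, and only a few edges are available for each further reduction. Each edge has weight at most $w$, which explains (3).

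For the converse, we find many disjoint latent paths between $i$ and $j$. We then weight them so that they reproduce exactly the spectrum generated by a direct link.

## V. Applying Theorem 1

### A. Explicit Thresholds

Call recovery *possible* when (6) holds, and *impossible* when the conclusion of part ii) holds.

**Corollary 1.**

*a) For $w=\rho$, recovery is possible if $\limsup(\log d)^2/\log N<\log(1/\rho)$, and impossible if the corresponding $\liminf$ exceeds $\log(1/\rho)$.*

*b) In the setting of Theorem 1 iii), let*
$$w_*=\max\big\{d^{-1/k},\,(N/d^{k+2})^{1/(k+1)}\big\}.$$
*Recovery is possible if $w/w_*\to0$, and impossible if $w/w_*\to\infty$.*

*c) For fixed $S$ and $w=K/d$ with fixed $K\ge1$, recovery is possible whenever $p\to0$. If $p$ is constant and $K$ is large enough in terms of $p,\rho,\tau$, it is impossible.*

*Proof:* By (4),
$$w^{k+1}\le\Psi\le w^k.\tag{7}$$
For $w=\rho$ this gives
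$$\frac{\log(d\Psi)}{\log d}=1-\log(1/\rho)\frac{\log N}{(\log d)^2}+o(1),$$
which proves a). Part b) follows from $d\Psi=\min\{dw^k,\,w^{k+1}d^{k+2}/N\}$.

For c), pass to a subsequence on which $\log d/\log N\to\alpha$. We have $\Psi\le K^{k+1}/N=N^{-1+o(1)}$, so part i) applies if $\alpha<1$. If $\alpha=1$, then $k=1$ and $d\Psi\le K^2p$, so part iii) applies. For constant $p$, two observed nodes have at least $dp/2$ common latent neighbors w.h.p. For large $K$, Lemma 5 below applies with $L=2$, $M=\lfloor\rho d/K\rfloor$ and $a=2\tau/d$. ∎

As an example, consider uniform averaging, where each agent divides the weight $\rho$ equally among itself and its neighbors. This rule is not symmetric. For $d\ge(\log N)^2$, all degrees exceed $d/2$ w.h.p., so c) applies with $K=2$. For smaller $d$, part a) applies. Property 2 follows from Lemma 1 a). For fixed $S$, this rule is thus covered throughout $\log N\le d=o(N)$.

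### B. Unknown Correlation Matrices

**Proposition 1.** *Suppose that (6) holds and that the inputs have uniformly bounded fourth moments. For any fixed $\xi>0$, the least-squares version of (5), computed from $T\ge d^{2+\xi}$ consecutive samples and thresholded as in Theorem 1, recovers $G_{\mathcal S}$ w.h.p.*

*Proof:* Each output is a linear combination of inputs whose coefficients have absolute sum at most $1/(1-\rho)$. Expand the variance of an empirical covariance in these coefficients. The covariance of two products of two inputs is bounded, and it vanishes unless the products share an input. For fixed nodes and delays, sharing occurs for at most four time differences. Hence every empirical covariance has variance at most $C/T$.

The empirical covariance matrix of $(v_n,\dots,v_{n-q})$ therefore has Frobenius error $O_P(qS/\sqrt T)$. By (12) below, the covariance of the regressors has inverse of norm at most $CS$. Since output variances are bounded, each population coefficient vector has norm at most $C\sqrt S$. Perturbing the normal equations gives a coefficient error $O_P(qS^{5/2}/\sqrt T)=o_P(1/d)$, simultaneously for all rows. ∎

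## VI. Comparison with the Results in [1]

Theorem 1 enlarges the model of [1] and weakens (2), but it uses more lags. We now determine what replaces (2) when both the model and the estimator are left unchanged.

The class $\mathscr C_{\rho,\tau}$ of [1] consists of policies that produce a symmetric nonnegative matrix with $\|A\|_\infty\le\rho$, whose support is the whole graph including self-loops. It also requires $\mathbb P[da_{\ell m}>\tau\mid \ell,m\text{ adjacent}]\to1$, uniformly in $\ell\ne m$.

**Theorem 2 (Exact range of the truncated estimator).** *Let $G_{\mathcal S}$ be a fixed undirected graph, let all input variances be equal, and let $\log N\le d=o(N)$.*

*i) Suppose $\limsup(\log d)^2/\log N<\operatorname{arccosh}(1/\rho)$. For every policy in $\mathscr C_{\rho,\tau}$, we have $d\hat a^{(1)}_{ij}>\tau$ w.h.p. on edges, and $d\hat a^{(1)}_{ij}\to0$ in probability on non-edges. Thresholding at $\tau$ therefore recovers $G_{\mathcal S}$ w.h.p.*

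*ii) Suppose $\liminf(\log d)^2/\log N>\operatorname{arccosh}(1/\rho)$, and let $\{i,j\}$ be a non-edge of $G_{\mathcal S}$. For every sufficiently small $\tau>0$, some policy in $\mathscr C_{\rho,\tau}$ gives $d\hat a^{(1)}_{ij}\to\infty$ in probability.*

*Proof:* See Appendix E. ∎

The two converses have different meanings. Theorem 2 ii) is the failure of one estimator, on systems that remain identifiable by [6]. In Theorem 1 ii), the observations do not determine the graph.

## Appendix A. Some Useful Lemmas

**Lemma 1 (Geometry of the latent graph).** *Let $\nu_r=(7d)^{r-1}p$, and fix $\zeta>0$.*

*a) W.h.p. all degrees of $G^\circ$ are at most $7d$.*

*b) $\mathbb P[\delta_*\le r]\le S^2d^r/N$. In particular, $\delta_*\ge k$ w.h.p.*

*c) W.h.p., $\Delta_r\le C(\nu_r+\log N)$ for all $r$, and $\Delta_r\le3+4/\zeta$ for all $r$ with $\nu_r\le N^{-\zeta}$.*

*Proof:* A sum of independent Bernoulli variables with mean at most $\nu$ is at least $J\geq\nu$ with probability at most $(e\nu/J)^J$. Part a) follows because $N(e/7)^{7d}\to0$.

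The expected number of paths of length $t$ between two given nodes is at most $d^t/N$. Summing over $t\le r$ and over observed pairs proves the bound in b). For $r=k-1$, this bound is at most $S^2/d\to0$.

For c), fix $\ell\ne m$ and $r$, and expose $G^\circ-\ell$. Let $\mathcal U$ be the set of nodes at distance $r-1$ from $m$ in that graph. If $\delta(\ell,m)=r$, every neighbor counted in the definition of $\Delta_r$ belongs to $\mathcal U$. The edges at $\ell$ are independent of $\mathcal U$, so
$$\mathbb P\big[|\mathcal U|\le(7d)^{r-1},\ \ell\text{ has at least }J\text{ neighbors in }\mathcal U\big]\le(e\nu_r/J)^J.$$
This is at most $N^{-4}$ for $J=\lceil\max\{e^2\nu_r,4\log N\}\rceil$. The same is true for $J=\lceil3+4/\zeta\rceil$ when $\nu_r\le N^{-\zeta}$. On the event in a), the bound on $|\mathcal U|$ always holds. A union bound over the at most $N^3$ triples $(\ell,m,r)$ completes the proof. ∎

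**Lemma 2 (Disjoint latent paths).** *Let $L\ge2$, $d_0\le d$ and $\mu=d_0^L/N$. If $\mu\to\infty$ and $L^6\mu/d_0\to0$, then two given observed nodes are joined w.h.p. by at least $\mu/4$ disjoint latent paths of length $L$.*

*Proof:* By monotonicity we may take the edge probability to be $d_0/N$. Let $X$ count the latent paths of length $L$ between the two nodes. The hypotheses give $L^6=o(N)$, hence $L(L+S)=o(N)$ and $\mathbb EX=(1-o(1))\mu$. Let $Y$ count the ordered pairs of distinct such paths that share an interior node.

Fix the first path $\mathcal P$ of a pair, and cut the second path at its nodes on $\mathcal P$. Call a resulting piece an excursion if it is not an edge of $\mathcal P$. There are $t\ge1$ excursions. Their ordered list determines the second path, which follows $\mathcal P$ elsewhere.

Their endpoints and lengths can be chosen in at most $(L+1)^{3t}$ ways. If their total length is $s$, the expected number of choices of interior nodes for which all their edges are present is at most $N^{s-t}(d_0/N)^s=d_0^s/N^t$. Always $s\le L$. If $t=1$, then $s\le L-1$, because the paths share an interior node. Consequently,
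$$\mathbb EY\le\mathbb EX\left(\frac{(L+1)^3\mu}{d_0}+\frac{2(L+1)^6\mu}{N}\right)=o(\mu).$$

Disjoint paths share no edge, so $\operatorname{Var}X\le\mathbb EX+\mathbb EY$. The Chebyshev and Markov inequalities give $X\ge\mu/2$ and $Y\le\mu/4$ w.h.p. Discard the at most $Y$ paths that share an interior node with another path. ∎

## Appendix B. Proof of Theorem 1

*Step 1: Removing the observed links.* Let $F$ be the off-diagonal part of $A_{\mathcal S}$, and let $\widetilde A$ be obtained from $A$ by setting these entries to zero. Define
$$\tilde y_n=\sum_{t\ge0}\widetilde A^tx_{n-t},\qquad u_n=[\tilde y_n]_{\mathcal S},\qquad \varepsilon=\max_{i\ne j}\sum_{t\in\mathbb Z}\big|\mathbb E[u_i(n)u_j(n-t)]\big|.$$
The following deterministic bound is proved in Appendix C.

**Lemma 3.** *There are $C$ and $\vartheta\in(0,1)$, depending only on $\rho$ and $\sigma$, such that for every $A$ with Property 1 and every $q\ge1$,*
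$$\max_{i\ne j}|\hat a^{(q)}_{ij}-a_{ij}|\le CS^{3/2}(\varepsilon+\vartheta^q).$$

For our choice of $q$, we have $dS^{3/2}\vartheta^q\to0$. It remains to control $\varepsilon$.

*Step 2: Bounding the latent coupling.*

**Lemma 4.** *Fix $\lambda\in(\rho,1)$ and put $\theta_r=\min\{\rho/\lambda,\ \Delta_rw/(\lambda-\rho)\}$. For every admissible $A$ and every integer $r_0\le\delta_*$,*
$$\varepsilon\le(1-\lambda)^{-2}\prod_{r=1}^{r_0}\theta_r.\tag{8}$$

*Proof:* Let $D$ be the entrywise absolute value of $\widetilde A$. Define the symmetric matrix $V$ by $V_{\ell m}=\prod_{r=1}^{\delta(\ell,m)}\theta_r$, with $V_{\ell m}=0$ for nodes in different components. Then $V\ge I$ entrywise. We claim that $DV\le\lambda V$ entrywise.

Between different components both sides vanish. On the diagonal, $[DV]_{\ell\ell}\le\rho$. Suppose $\delta(\ell,m)=r\ge1$, and let $b$ be the weight that row $\ell$ of $D$ assigns to nodes at distance $r-1$ from $m$. Then $b\le\min\{\rho,\Delta_rw\}$. All other nodes used by this row are at distance at least $r$ from $m$, so
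$$[DV]_{\ell m}\le(b/\theta_r+\rho-b)V_{\ell m}.$$
If $\theta_r=\rho/\lambda$, the factor in parentheses is at most $\rho/\theta_r=\lambda$. Otherwise $b/\theta_r\le\lambda-\rho$, and the factor is again at most $\lambda$. This proves the claim.

By symmetry of $V$, also $VD^\top\le\lambda V$. Since the input variances are at most one,
$$\sum_{t\in\mathbb Z}|\mathbb E[u_i(n)u_j(n-t)]|\le\sum_{s,t\ge0}[D^sV(D^\top)^t]_{ij}\le\frac{V_{ij}}{(1-\lambda)^2}.$$
As all $\theta_r\le1$, this gives (8). ∎

The right-hand side of (8) depends on the system only through $G^\circ$. This gives the uniformity in (6).

*Step 3: Achievability.* For part i), it suffices to show that a bound of the form (8) is at most $d^{-1-\eta/3}$ w.h.p. Choose $\beta\in(0,1)$ with $\beta^2(1+\eta)\ge1+\eta/2$. Every subsequence has a further subsequence in one of the following cases, so we may treat them separately. Recall that $\delta_*\ge k$ w.h.p.

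*Case 1: $w=\rho$.* Take $\lambda=\rho^{1-\beta}$. Then $\theta_r\le\rho^\beta$, and (7) gives
$$\varepsilon\le C\rho^{\beta k}\le C\Psi^\beta\le Cd^{-1-\eta/2}.$$

In the remaining cases take $\lambda=(1+\rho)/2$, so that $\theta_r\le\min\{1,C\Delta_rw\}$.

*Case 2: $w\to0$ and $k\to\infty$.* For $r\le\beta k$, we have $\nu_r\le7^kN^{\beta-1}=N^{\beta-1+o(1)}$. Lemma 1 c) gives $\Delta_r\le C$ for all these $r$. Thus, for large $N$,
$$\varepsilon\le C(Cw)^{\lfloor\beta k\rfloor}\le Cw^{\beta^2(k+1)}\le C\Psi^{\beta^2}\le Cd^{-1-\eta/2}.$$

*Case 3: $k$ is constant.* Now $\log N=d^{o(1)}$. Lemma 1 c) gives $\Delta_r\le C\log N$ for $r\le k$, and $\Delta_{k+1}\le C(d^{k+1}/N)\log N$.

If $d^k/N\le d^{-\eta/4}$, then $\delta_*\ge k+1$ w.h.p. by Lemma 1 b), and (8) gives $\varepsilon\le d^{o(1)}\Psi$. Otherwise $wd^{k+1}/N\ge d^{-\eta/4}$, because $wd\ge1$. Taking $r_0=k$ then gives $\varepsilon\le d^{o(1)}w^k\le d^{\eta/4+o(1)}\Psi$. This completes part i).

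In the setting of part iii), $k$ is eventually constant and $d^{k+1}/N\ge N^c$. Moreover, either $k=1$ or $d^k/N\le N^{-c}$. Hence w.h.p.
$$\delta_*\ge k+1,\qquad \Delta_r\le C\ \ (r\le k),\qquad\Delta_{k+1}\le Cd^{k+1}/N.$$
It follows that $\varepsilon\le C\Psi$. Since $S$ is fixed, $d\Psi\to0$ implies (6).

*Step 4: Imitating a direct link.* The next lemma is deterministic and is proved in Appendix D.

**Lemma 5.** *There is $c_0>0$, depending only on $\rho$, with the following property. Suppose $i,j\in\mathcal S$ are joined by $2M+1$ disjoint latent paths of length $L\ge2$, where $1\le M\le\rho/w$. Let $0<a\le c_0Mw^L$. Then there are nonnegative matrices $A^{(0)},A^{(1)}$ with Properties 1 and 3 such that:*

- *$A^{(0)}_{\mathcal S}$ is diagonal;*
- *the only nonzero off-diagonal entries of $A^{(1)}_{\mathcal S}$ are $a_{ij}=a_{ji}=a$;*
- *with unit input variances, the two observed processes have the same spectral density.*

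Centered stationary Gaussian processes with equal spectral densities have equal laws. Taking $a=2\tau/d$, it is therefore enough to find such paths w.h.p. with $dMw^L\to\infty$.

*Step 5: Choosing the paths.* Whenever Lemma 2 applies, take $M=\lfloor\min\{\rho/w,\mu/12\}\rfloor$. For large $N$, we have $M\geq1$, $2M+1\le\mu/4$, and
$$Mw^L\ge c\,w^{L-1}\min\{1,w\mu\}.\tag{9}$$

For part iii), choose $L=k+1$ and $d_0=d$. Then $\mu\to\infty$ and $\mu/d_0=d^k/N\to0$. Equation (9) gives $Mw^L\ge c\Psi$, as required.

For part ii), the inequalities $1/d\le\Psi\le\rho^k$ imply $k=O(\log d)$. Put $\zeta=\eta/10$.

- If $d^{k+1}/N\ge d^{3\zeta}$, take $L=k+1$ and $d_0=d^{1-\zeta/k}$. Then $\mu/d_0\le d^{-\zeta}$ and $\mu\ge d^{-2\zeta}d^{k+1}/N\ge d^\zeta$. Lemma 2 applies, and (9) gives $Mw^L\ge cd^{-2\zeta}\Psi$.
- If $d^{k+1}/N<d^{3\zeta}$, take $L=k+2$ and $d_0=d^{1-4\zeta/(k+1)}$. Then $\mu/d_0\le d^{-\zeta}$ and $\mu\ge d^{1-6\zeta}$, which diverges because necessarily $\eta<1$. Lemma 2 applies, and (9) gives $Mw^L\ge cd^{-6\zeta}w^{k+1}\ge cd^{-9\zeta}\Psi$.

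In both cases $dMw^L\ge cd^\zeta\to\infty$. ∎

## Appendix C. Proof of Lemma 3

All constants in this appendix depend only on $\rho$ and $\sigma$.

*Covariance bounds.* Since $\|A^t\|_\infty\le\rho^t$,
$$|\mathbb E[y_\ell(n)y_m(n-t)]|\le\frac{\rho^{|t|}}{1-\rho^2}.\tag{10}$$
For a set $\mathcal T$ and $|z|=1$, let $H=[(I-zA)^{-1}]_{\mathcal T}$. The Schur complement formula gives
$$H^{-1}=I-zA_{\mathcal T}-z^2A_{\mathcal T\mathcal T'}(I-zA_{\mathcal T'})^{-1}A_{\mathcal T'\mathcal T}.$$
Thus $\|H^{-1}\|_\infty\le1/(1-\rho)$, and the spectral norm of $H^{-1}$ is at most $\sqrt{|\mathcal T|}/(1-\rho)$. Retaining only the inputs at $\mathcal T$, the spectral density of $[y_n]_{\mathcal T}$ satisfies
$$\Phi_{\mathcal T}(z)\succeq\sigma^2HH^*\succeq\frac{\sigma^2(1-\rho)^2}{|\mathcal T|}I.\tag{11}$$
Both (10) and (11) also hold for $\tilde y$. Let $Y$ stack $v_{n-1},\dots,v_{n-q}$, and let $\Gamma=\mathbb E[YY^\top]$. By (11) and Parseval's identity, for every $q$,
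$$\|\Gamma^{-1}\|_2\le CS.\tag{12}$$

*Two causal identities.* The difference $y_n-\tilde y_n$ can be written in two ways:
$$\widetilde A(y_{n-1}-\tilde y_{n-1})+(A-\widetilde A)y_{n-1}
=A(y_{n-1}-\tilde y_{n-1})+(A-\widetilde A)\tilde y_{n-1}.$$
Iterating each expression and restricting to $\mathcal S$ gives
$$u_n=v_n-\sum_{t\ge0}[\widetilde A^t]_{\mathcal S}Fv_{n-1-t},\tag{13}$$
$$v_n=u_n+\sum_{t\ge0}[A^t]_{\mathcal S}Fu_{n-1-t}.\tag{14}$$
In each sum, the $t$-th coefficient has $\infty$-norm at most $\rho^{t+1}$.

*Whitening one coordinate.* Fix $i\in\mathcal S$, and let $\phi(z)$ be the spectral density of $u_i$. By (10), it extends analytically to $\rho<|z|<1/\rho$, with derivative bounded by $C$ on $\sqrt\rho\le|z|\le1/\sqrt\rho$. By (11), $\phi\ge\sigma^2(1-\rho)^2$ on the unit circle. Hence there is a constant $R>1$ such that $\operatorname{Re}\phi\ge c$ and $|\phi|\le C$ on $1/R\le|z|\le R$.

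On this annulus, $\log\phi(z)=\sum_{t\in\mathbb Z}c_tz^t$, with real $c_t=c_{-t}$ and $|c_t|\le CR^{-|t|}$. Define
$$f(z)=\exp\Big(-\sum_{t\ge1}c_tz^t\Big)=\sum_{t\ge0}f_tz^t,\qquad f_0=1.$$
Both $f$ and $1/f$ are analytic and bounded by $C$ on $|z|\le\sqrt R$. Their coefficients are therefore bounded by $CR^{-t/2}$.

Let $\xi(n)=\sum_{t\ge0}f_tu_i(n-t)$. Its spectral density is $|f|^2\phi=e^{c_0}$, so it is white. Since $u_i$ is obtained from $\xi$ by the causal filter $1/f$, we have $\mathbb E[\xi(n)u_i(n-t)]=0$ for $t\ge1$. For $j\ne i$, the definition of $\varepsilon$ gives $\sum_t|\mathbb E[\xi(n)u_j(n-t)]|\le C\varepsilon$. Combining these facts with (14),
$$\sum_{t\ge1}|\mathbb E[\xi(n)y_j(n-t)]|\le C\varepsilon\qquad\text{for every }j\in\mathcal S.\tag{15}$$

*Comparison with the regression.* Substituting (13) into the definition of $\xi$ yields
$$y_i(n)=\sum_{t\ge1}b_t^\top v_{n-t}+\xi(n),\qquad b_t^\top=-f_te_i^\top+\sum_{s=0}^{t-1}f_s\,e_i^\top[\widetilde A^{t-1-s}]_{\mathcal S}F,$$
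where $e_i$ is a coordinate vector. Thus $\|b_t\|_1\le C\vartheta^t$ for a constant $\vartheta<1$. Moreover, $b_1^\top=e_i^\top F-f_1e_i^\top$, so the $j$-th entry of $b_1$ is exactly $a_{ij}$ for $j\ne i$.

Let $Z=\sum_{t>q}b_t^\top v_{n-t}$. By (10), $\sum_{t\ge1}|\mathbb E[Zy_j(n-t)]|\le C\vartheta^q$ for each $j$. Together with (15), this gives
$$\|\mathbb E[Y(\xi(n)+Z)]\|_2\le C\sqrt S(\varepsilon+\vartheta^q).$$
The coefficient vector of the regression of $y_i(n)$ on $Y$ differs from the stacked vector $(b_1,\dots,b_q)$ by $\Gamma^{-1}\mathbb E[Y(\xi(n)+Z)]$. The lemma follows from (12). ∎

## Appendix D. Proof of Lemma 5

Say that $\ell$ *reads* $m$ with weight $b$ if $a_{\ell m}=b$. All unspecified entries are zero. In particular, observed nodes other than $i,j$ produce independent unit white noise in both systems.

Let $h=\lfloor L/2\rfloor$ and $w_0=w/8$. To *equip* a path $i=\ell_0,\ell_1,\dots,\ell_L=j$, let $\ell_{r-1}$ read $\ell_r$, and let $\ell_{L-r+1}$ read $\ell_{L-r}$, for $1\le r\le h$. Use weight $w_0$ for $r=1$ and weight $w$ for $r>1$. Put
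$$\kappa=Mw_0^2w^{2h-2}=Mw^{2h}/64\le1.$$
Note that $a\le c_0\rho w$.

In every construction below, the spectral density of $(y_i,y_j)$ has equal diagonal entries and a real off-diagonal entry. It is therefore determined by the densities $\Phi_\pm$ of $(y_i\pm y_j)/\sqrt2$, and it suffices to match these.

### Even length, $L=2h$

Equip $M$ paths. On each, multiply by $t\in[0,1]$ the two weights with which the midpoint $\ell_h$ is read, and give the midpoint a self-weight $g$. Set $\gamma=\rho/4$ and
$$a_{ii}=a_{jj}=\gamma+a',\qquad a_{ij}=a_{ji}=a'.$$

The input at $i$, together with the inputs at the nodes strictly between $i$ and the midpoints, contributes white noise of variance
$$P=1+Mw_0^2\sum_{r=1}^{h-1}w^{2r-2}\le1+\frac1{1-\rho^2}.$$
Node $j$ receives an independent contribution of the same variance. The midpoints send one common signal to both nodes, with density $t^2\kappa/|1-gz|^2$. Hence
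$$\Phi_-=\frac{P}{|1-\gamma z|^2},\qquad \Phi_+=\frac{P+2t^2\kappa/|1-gz|^2}{|1-(\gamma+2a')z|^2}.$$

Write $\bar\gamma=\gamma+2a$, and choose the parameters as follows:
$$A^{(0)}:\quad a'=0,\quad g=\bar\gamma,\quad t^2\kappa=aP(1/\gamma-\bar\gamma);$$
$$A^{(1)}:\quad a'=a,\quad g=0,\quad t^2\kappa=aP/\gamma.$$
The densities $\Phi_-$ agree. Expanding the squares on $|z|=1$ verifies that
$$|1-\bar\gamma z|^2+2a(1/\gamma-\bar\gamma)=\frac{\bar\gamma}{\gamma}|1-\gamma z|^2.$$
Thus both systems have $\Phi_+=P\bar\gamma/(\gamma|1-\bar\gamma z|^2)$.

Since $a\le64c_0\kappa$, a sufficiently small $c_0$ ensures $t\le1$ and $\bar\gamma\le\rho/2$. Rows $i$ and $j$ then sum to at most $\bar\gamma+Mw_0<\rho$. Every other row has at most one nonzero entry, which is either a link weight at most $w$ or a self-weight at most $\rho/2$. Properties 1 and 3 follow.

### Odd length, $L=2h+1$

Equip $2M$ paths. Let $i'$ and $j'$ be the neighbors of $i$ and $j$ on the remaining path. They are distinct because $L\ge3$. Put
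$$P=1+2Mw_0^2\sum_{r=1}^hw^{2r-2},\qquad s=P+w_0^2.$$
Then $1\le s\le C$, with $C$ depending only on $\rho$.

In $A^{(1)}$, set $a_{ij}=a_{ji}=a$ and $a_{ii'}=a_{jj'}=w_0$. The two observed nodes are driven by independent white noises of variance $s$, so
$$\Phi_\pm=\frac{s}{|1\mp az|^2}.\tag{16}$$

For $A^{(0)}$, define
$$b=as/\kappa,\qquad w_1=\sqrt{w_0^2-sa(b-a)}.$$
We have $a\le b\le64c_0sw$. For small $c_0$, it follows that $b\le w$, $w_0/2\le w_1\le w_0$ and $a^2/w_1\le w$.

On $M$ of the equipped paths, let $\ell_h$ read $\ell_{h+1}$ with weight $b$. On the other $M$, let $\ell_{h+1}$ read $\ell_h$ with weight $b$. Finally, set
$$a_{ii'}=a_{jj'}=w_1,\qquad a_{i'i}=a_{j'j}=a^2/w_1.$$

Each of $i,j$ now lies on its own cycle of length two and gain $a^2$. The processes $(1-a^2z^2)y_i$ and $(1-a^2z^2)y_j$ are each white, since every input enters each of them at no more than one delay. Their common variance is
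$$P+\kappa b^2+w_1^2=s(1+a^2).$$
The two groups of paths give them the cross-spectrum $\kappa b(z+z^{-1})=as(z+z^{-1})$. Therefore
$$\Phi_\pm=\frac{s\,(1+a^2\pm a(z+z^{-1}))}{|1-a^2z^2|^2}=\frac{s\,|1\pm az|^2}{|1-az|^2|1+az|^2},$$
which equals (16).

In both systems, rows $i$ and $j$ sum to at most $(2M+1)w_0+a\le3\rho/8+a\le\rho$. Every other row has at most one nonzero entry, of size at most $w$. Properties 1 and 3 hold. ∎

## Appendix E. Proof of Theorem 2

For symmetric $A$ and equal variances, $R_0$ is proportional to $(I-B)^{-1}$, where $B=A^2$. Block inversion gives the error formula of [2], also used in [1]:
$$E=\widehat A^{(1)}-A_{\mathcal S}=\sum_{n\ge0}A_{\mathcal S\mathcal S'}(B_{\mathcal S'})^nB_{\mathcal S'\mathcal S}.\tag{17}$$
Thus $E_{ij}$ is the total weight of the walks from $i$ to $j$ of length $2n+3$, $n\ge0$, whose nodes at positions $1,3,\dots,2n+1$ are latent.

*Part i).* Since $E\ge0$, the claim for edges follows from the definition of $\mathscr C_{\rho,\tau}$.

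Let $i\ne j$ with $a_{ij}=0$, and put $W=(I-\widetilde A)^{-1}$. In a walk counted by (17), only the last step can have both ends in $\mathcal S$, and that step cannot start at $i$. Hence
$$E_{ij}\le W_{ij}+\sum_{m\in\mathcal S\setminus\{i\}}W_{im}a_{mj}\le2\max_{m\in\mathcal S\setminus\{i\}}W_{im}.$$

Let $\varphi=\operatorname{arccosh}(1/\rho)$. The Poisson kernel identity gives, for $x\in[-1,1]$,
$$\frac1{1-\rho x}=\frac1{\sqrt{1-\rho^2}}\Big(1+2\sum_{n\ge1}e^{-n\varphi}T_n(x)\Big),$$
where $T_n$ is the Chebyshev polynomial of degree $n$. The symmetric matrix $\widetilde A/\rho$ has spectrum in $[-1,1]$. So $T_n(\widetilde A/\rho)$ has spectral norm at most one, and its $(i,m)$ entry vanishes for $n<\delta(i,m)$.

It follows that $E_{ij}\le Ce^{-\varphi\delta_*}$. By Lemma 1 b), w.h.p.
$$dE_{ij}\le C\exp\Big(\log d-\varphi\frac{\log N}{\log d}\Big)\to0.$$
A union bound over the finitely many observed pairs completes part i).

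*Part ii).* Take $\tau<\rho/17$ small enough that, with $b=(\rho-17\tau)/2$,
$$\varphi'=\operatorname{arccosh}\frac1{2b}<\liminf\frac{(\log d)^2}{\log N}.$$
Let $L$ be the odd member of $\{k+2,k+3\}$, and let $d_0=N^{1/(L-1/2)}$. Then $d^{1/4}\le d_0\le d$, $\mu=\sqrt{d_0}$ and $L=O(\log d)$. By Lemma 2, w.h.p. there is a latent path $i=\ell_0,\dots,\ell_L=j$.

Define a policy as follows. If such a path exists and all degrees of the whole graph are at most $8d$, give weight $b$ to the edges of the lexicographically first such path. Give weight $2\tau/d$ to every other edge and $\tau$ to every self-loop. Row sums are then at most $2b+16\tau+\tau=\rho$. Otherwise, give weight $\rho/N$ to every edge and self-loop.

The first alternative holds w.h.p., uniformly after conditioning on the presence of any one edge. Indeed, adding that edge and the edges of $G_{\mathcal S}$ destroys no path and raises the degrees in Lemma 1 a) by at most $S+1$. The policy therefore belongs to $\mathscr C_{\rho,\tau}$.

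Let $\pi_r$ be the total weight of the walks that start at $\ell_r$, use only path edges, and stop on reaching $j$ without having visited $i$. These sums converge because $2b<1$. They are the unique solution of
$$\pi_0=0,\qquad \pi_L=1,\qquad \pi_r=b(\pi_{r-1}+\pi_{r+1})\quad(0<r<L).$$
Hence $\pi_r=\sinh(r\varphi')/\sinh(L\varphi')$.

Prefix the step from $i$ to $\ell_1$ to any walk counted by $\pi_1$. The resulting walk has odd length at least three and only latent interior nodes, so it is counted by (17). Consequently, w.h.p.,
$$d\hat a^{(1)}_{ij}=dE_{ij}\ge db\,\pi_1\ge c\exp\Big(\log d-\varphi'\frac{\log N}{\log d}\Big)\to\infty.\qquad∎$$
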